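# Deterministic and random projections in early stopping for ensemble Kalman–Bucy inversion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ensemble Kalman–Bucy inversion can select the scale of a Gaussian prior by stopping once a projection of the residual falls below a threshold. We ask how much adaptation can be gained from the choice of projection and threshold. The setting is a linear inverse problem with singular values of order $i^{-p}$, a prior with eigenvalues of order $i^{-1-2\alpha}$ in the same basis, and white noise of known level $n^{-1/2}$. Thresholds are at least a fixed fraction of the expected squared norm of the projected noise, and rates are in probability.

We show that no deterministic projection attains the minimax rate on two Sobolev balls whose smoothness indices satisfy $\beta_2>2\beta_1+p+1/2$. Random projections, drawn independently of the data, remove this barrier. Uniformly over any interval $[\beta_1,\beta_2]\subset(0,2\alpha+p+1/2]$ with $\beta_1<\beta_2$, the best rate for projections of rank at most $r$, where $3\le r\le n$, is of order
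$$\Big(\frac{\log n}{n\log r}\Big)^{\beta/(2\beta+2p+1)}.$$
Rank three therefore loses only a logarithmic factor, and we prove that rank two cannot match it. If $\alpha\ge(2p+1)^2$, a single random rule gives minimax posterior contraction for all $0<\beta\le1+2\alpha+2p$. No choice of the scale is minimax beyond this range.

## 1 Introduction

The scale of a Gaussian prior acts as a regularisation parameter, and its best value depends on the unknown smoothness of the signal. Tienstra and Reich [16] identify this scale with the time variable of the ensemble Kalman–Bucy filter (EnKBF) and select it by the discrepancy principle. White noise has infinite norm, so the residual must be projected before it is compared with a threshold. They pose the problem of choosing the projection and the threshold so that the stopped filter is adaptively optimal, and they analyse the projection onto the leading singular vectors. In this paper we optimise over all projections of finite rank. The answer depends on whether the projection may be random and, if it may, on its rank.

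### 1.1 Problem Formulation

We observe
$$Y=G\theta+n^{-1/2}\Xi,$$
where $G:H_1\to H_2$ is a known compact injective operator with dense range and $\Xi$ is Gaussian white noise. Under the prior $\mathcal N(0,n^{-1}\tau^2C_0)$, the posterior is Gaussian with mean
$$\widehat\theta_\tau=C_0G^*(GC_0G^*+\tau^{-2}I)^{-1}Y,\qquad \widehat\theta_0=0.$$
The factor $n^{-1}$ in the prior makes this estimator, which is the one used in [16], the exact posterior mean. Given an orthogonal projection $P$ of finite rank on $H_2$ and a threshold $\kappa$, the scale is
$$\tau_{\rm dp}=\inf\{\tau\ge0:\|P(Y-G\widehat\theta_\tau)\|^2\le\kappa\}.\tag{1}$$
We denote the stopped posterior by $\Pi_{\rm dp}=\mathcal N(\widehat\theta_{\rm dp},C_{\rm dp})$. The projection enters only through (1). Truncation of the estimator itself is treated in Section 3.

Throughout, $G^*G$ and $C_0$ have common eigenvectors, with eigenvalues
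$$\sigma_i^2\asymp i^{-2p},\qquad\lambda_i\asymp i^{-1-2\alpha},\qquad p,\alpha>0.\tag{2}$$
In this basis let $S^\beta=\{\theta:\sum_i i^{2\beta}\theta_i^2\le1\}$. Put
$$m=1+2\alpha+2p,\qquad q_\beta=2\beta+2p+1,\qquad\epsilon_n(\beta,\Lambda)=(\Lambda/n)^{\beta/q_\beta}.$$
The minimax rate on $S^\beta$ is $\epsilon_n(\beta,1)$. We fix a constant $c_0\in(0,1]$.

**Definition 1.1.** A *rule* is a pair $(P,\kappa)$ such that $d=\operatorname{rank}P$ is finite and positive and $\kappa\ge c_0d/n$. The pair may depend on $n$, $G$ and $C_0$. It may also be random, provided that it is independent of the data and its law does not depend on $\theta$.

The condition on $\kappa$ is the lower half of the assumption $\kappa\asymp d/n$ in [16]. The probability $\mathbb P_\theta$ refers to both the noise and the rule.

**Definition 1.2.** For $0<\beta_1<\beta_2$, the failure probability of a rule is
$$F_n(\Lambda,M)=\sup_{\beta\in[\beta_1,\beta_2]}\ \sup_{\theta\in S^\beta}\mathbb P_\theta\big(\|\widehat\theta_{\rm dp}-\theta\|>M\epsilon_n(\beta,\Lambda)\big).$$
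A class of rules *adapts on $[\beta_1,\beta_2]$ at price $\Lambda_n\ge1$* if, for every $\eta>0$, there are a constant $M$ and a sequence of rules in the class with $\limsup_nF_n(\Lambda_n,M)\le\eta$.

Price one means adaptation at the minimax rate.

### 1.2 Previous work on early stopping and the choice of the residual

Blanchard, Hoffmann and Reiß study residual-based stopping for spectral cut-off [1] and for general spectral filters [2]. For spectral cut-off in dimension $D$, they show that adaptation requires an optimal truncation index of order at least $\sqrt D$. This leads to adaptation intervals of the form $[\beta_1,2\beta_1+p+1/2]$. Their lower bound allows more general stopping times than (1), but concerns only the full residual of the $D$-dimensional model.

Tienstra and Reich [16] apply [2] to the parameter $C_0^{-1/2}\theta$, with $P$ the projection onto the first $D\asymp n^{1/(2p+1)}$ singular vectors. They note that their rate is suboptimal for $\theta$ itself. In terms of the smoothness of $\theta$, the dimension condition in their Theorem 2.1 corresponds to $\beta\le p+1/2$. Tienstra and Hastermann [15] carry the method over to semilinear equations.

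Other authors modify the criterion. Blanchard and Mathé [3] weight the residual. Stankewitz [14] shows, for spectral cut-off, that moderate polynomial weights remove the dimension constraint and that stronger weights spoil the rate. Celisse and Wahl [4] treat smoothed residuals in kernel learning. Jahn [7] maximises the stopping index over all discretisation levels. Wide adaptation ranges are therefore known for criteria other than (1). To our knowledge, neither the limits of (1) over all projections nor the role of the rank has been determined.

With known smoothness, rescaling the prior gives the minimax rate for $\beta\le m$; see Knapik, van der Vaart and van Zanten [9]. The usual discrepancy principle saturates earlier than such an a priori choice; see Mathé [12].

### 1.3 Main contributions and paper outline

Under (2), and for rules as in Definition 1.1, we prove the following.

1. **Deterministic rules.** If $\beta_2>2\beta_1+p+1/2$, every deterministic rule loses a power of $n$ on $S^{\beta_1}$ or on $S^{\beta_2}$ (Theorem 2.1). The projection need not commute with $GG^*$, so the residual need not be monotone. Below saturation, spectral projections attain every shorter interval (Corollary 2.1).
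2. **Random rules.** If $\beta_2\le2\alpha+p+1/2$ and $3\le r_n\le n$, rules of rank at most $r_n$ adapt at price $\Lambda_n$ if and only if $\Lambda_n\gtrsim\log n/\log r_n$ (Corollary 2.2). Minimax adaptation thus needs a rank that is a positive power of $n$, and any positive power suffices.
3. **The smallest rank.** On these intervals rank three adapts at price $\log n$. Rank two does not do so on any interval (Theorem 2.3). The reason is that random walks are recurrent in the plane and transient in three dimensions.
4. **The full range.** If $\alpha\ge(2p+1)^2$, one random rule is minimax for every $0<\beta\le m$ (Theorem 2.5). No data-dependent scale can extend this range (Remark 2.1).

Our upper bounds use a Gaussian sketch, in the spirit of [8], to imitate a weighted residual of the kind introduced in [14]. The analysis of that weighted residual (Proposition 2.1) follows the reasoning of [2, 14]. Indexing a family of ordered filters by a variance is a standard device for ordered smoothers [10]. The recurrence and transience arguments adapt classical ones [5, 6].

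Section 2 contains the lower bounds, the upper bounds and their consequences for the posterior. Section 3 transfers the upper bounds to a finite ensemble, Section 4 states the algorithm, and Section 5 concludes. The Appendix lists the standard inequalities that we use.

### 1.4 Further notation

The symbols $\lesssim$, $\gtrsim$, $\asymp$ and the generic constants $c,C$ may depend on $p,\alpha,\beta_1,\beta_2,c_0$ and the constants in (2). They do not depend on $n$, $\theta$ or the rule. We write $q_1,q_2$ for $q_{\beta_1},q_{\beta_2}$, and $e_i$ for the $i$th coordinate vector. Minimum and maximum are denoted by $\wedge$ and $\vee$.

## 2 Theoretical results on adaptive estimation

### 2.1 Structural Assumptions

By (2), the model reads $Y_i=\sigma_i\theta_i+n^{-1/2}\xi_i$ with independent standard normal $\xi_i$. We write
$$Z=\sqrt n\,Y=\mu+\xi,\qquad\mu_i=\sqrt n\,\sigma_i\theta_i.$$
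We index the posterior by the frequency $k\ge0$ defined through $\tau^2=k^m$. The filter factors satisfy
$$\gamma_i(k)=\frac{k^m\lambda_i\sigma_i^2}{1+k^m\lambda_i\sigma_i^2}\asymp1\wedge(k/i)^m,\qquad\rho_i(k)=1-\gamma_i(k)\asymp1\wedge(i/k)^m.\tag{3}$$
Since $m>2p+1$, we have for $k\ge1$
$$\sum_i\gamma_i(k)\lesssim k,\qquad\sum_i\gamma_i(k)\sigma_i^{-2}\lesssim k^{2p+1}.\tag{4}$$
The error of the posterior mean and the posterior covariance are
$$\widehat\theta_{k,i}-\theta_i=-\rho_i(k)\theta_i+\frac{\gamma_i(k)\xi_i}{\sqrt n\,\sigma_i},\qquad C(k)=\operatorname{diag}\Big(\frac{\gamma_i(k)}{n\sigma_i^2}\Big).\tag{5}$$
With $\rho(k)=\operatorname{diag}(\rho_i(k))$, the stopping time (1) becomes
$$k_{\rm dp}=\inf\{k\ge0:\|P\rho(k)Z\|^2\le n\kappa\}.$$

For a projection $P$ of rank $d$, put
$$w_i=\|Pe_i\|^2\in[0,1],\qquad T(k)=\sum_iw_i\rho_i(k)^2.$$
Then $\sum_iw_i=d$, so $PZ=\sum_iZ_iPe_i$ converges almost surely. The function $T$ is continuous and decreases strictly from $d$ to $0$.

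The residual $P\rho(k)Z$ is continuous in $k$, because $(\gamma_i(k)Z_i)_i$ is a continuous path in $\ell^2$. Given $P$, its mean square $\|P\rho(k)\mu\|^2+T(k)$ tends to zero. Hence $k_{\rm dp}$ is almost surely finite, and the infimum is attained.

### 2.2 Lower bounds

We first record the cost of stopping late and of stopping early.

**Lemma 2.1.**

(a) Suppose that $\theta_i=0$ for $k/2<i\le k$. Outside an event whose probability tends to zero as $k\to\infty$, we have $\|\widehat\theta_{k'}-\theta\|^2\gtrsim k^{2p+1}/n$ for all $k'\ge k$.

(b) Let $I$ be a finite set of indices, all at least $k$. Then for all $k'\le k$,
$$\|\widehat\theta_{k'}-\theta\|\ge c\Big(\sum_{i\in I}\theta_i^2\Big)^{1/2}-\Big(\frac1n\sum_{i\in I}\frac{\xi_i^2}{\sigma_i^2}\Big)^{1/2}.$$

*Proof.* In (a), (3) and (5) bound the squared error below by $cn^{-1}k^{2p}\sum_{k/2<i\le k}\xi_i^2$. The sum exceeds $k/4$ with probability tending to one. In (b), we have $\rho_i(k')\ge c$ and $\gamma_i(k')\le1$ on $I$, and we apply the triangle inequality to (5). ∎

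The next two lemmas concern a deterministic rule. For a random rule we apply them conditionally on $(P,\kappa)$.

**Lemma 2.2.** There is an absolute constant $A_0$ such that $n\kappa<T(k_0)-A_0\sqrt d$ implies $\mathbb P_0(k_{\rm dp}>k_0)\ge3/4$.

*Proof.* The variable $Q(k)=\|P\rho(k)\xi\|^2$ is the Gaussian quadratic form of $B_k=\rho(k)P\rho(k)$, and its mean is $T(k)$. All the $\rho_i$ are nonnegative and decreasing, so
$$\|B_k-B_{k'}\|_{\rm HS}^2\le4\sum_iw_i\big(\rho_i(k)-\rho_i(k')\big)^2\le4|T(k)-T(k')|.$$
By (A2), the increments of $Q-T$ have $L^4$ norm at most $C|T(k)-T(k')|^{1/2}$. Apply (A1) in the variable $v=T(k)\in(0,d]$. Together with $\operatorname{Var}Q(0)=2d$, this gives
$$\mathbb E\sup_k|Q(k)-T(k)|\le C\sqrt d$$
with an absolute constant $C$. Take $A_0=4C$. With probability at least $3/4$, we then have $Q(k)\ge T(k_0)-A_0\sqrt d>n\kappa$ for all $k\le k_0$. ∎

**Lemma 2.3.** For each $A>0$ there are $c_1,\eta_1>0$, depending only on $A$ and $c_0$, with the following property. If $k\ge0$, $0\le\Delta\le d$,
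$$n\kappa\ge T(k)+\Delta-A\sqrt d\qquad\text{and}\qquad\|P\rho(k)\mu\|^2\le c_1(\sqrt d+\Delta),$$
then $\mathbb P_\theta(k_{\rm dp}\le k)\ge\eta_1$.

*Proof.* Put $A'=A+6$, $c_1=c_0/(c_0+A')$ and
$$y^2=\frac{n\kappa}{n\kappa+A'\sqrt d}.$$
Since $n\kappa\ge c_0d$, we have $y^2\ge c_1$ and $1-y^2\le A'/(c_0\sqrt d)$.

The residual at $k$ has the law of $z+\Sigma^{1/2}\zeta$, where $z=P\rho(k)\mu$, $\zeta\sim\mathcal N(0,I_d)$, $\Sigma\le I_d$ and $\operatorname{tr}\Sigma=T(k)$. Moreover $\|z/y\|^2\le\sqrt d+\Delta\le2d$. Thus $\|z/y+\Sigma^{1/2}\zeta\|^2$ has mean at most $n\kappa+(A+1)\sqrt d$ and variance at most $10d$. By Chebyshev's inequality, it is at most $n\kappa+A'\sqrt d$ with probability at least $1/2$. Equivalently, the set
$$E=\{x\in\mathbb R^d:\|z+\Sigma^{1/2}x\|^2\le n\kappa\}$$
has probability at least $1/2$ under $\mathcal N(0,y^2I_d)$.

The Kullback–Leibler divergence of this law from $\mathcal N(0,I_d)$ is
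$$\frac d2\,(y^2-1-\log y^2)\le\frac{d(1-y^2)^2}{2y^2}\le\frac{A'^2}{2c_0^2c_1}=:K.$$
By (A4), $\mathbb P(\zeta\in E)\ge e^{-2K}/4=:\eta_1$. ∎

**Theorem 2.1 (Deterministic projections).** Let $\beta_2>2\beta_1+p+1/2$. There are $\delta,\eta>0$ such that, for all large $n$, every deterministic rule satisfies
$$\max_{j=1,2}\ \sup_{\theta\in S^{\beta_j}}\mathbb P_\theta\big(\|\widehat\theta_{\rm dp}-\theta\|>n^\delta\epsilon_n(\beta_j,1)\big)\ge\eta.$$

*Proof.* The hypothesis says that $q_2>2q_1$. Choose $x$ with $1/q_2<x<1/(2q_1)$, and put $k_0=\lceil n^x\rceil$. We distinguish three cases.

*Case 1: $n\kappa<T(k_0)-A_0\sqrt d$.* Take $\theta=0$. By Lemmas 2.2 and 2.1(a), the squared error is $\gtrsim n^{x(2p+1)-1}$ with probability at least $3/4-o(1)$. This exceeds $\epsilon_n(\beta_2,1)^2=n^{(2p+1)/q_2-1}$ by a power of $n$.

*Case 2: $n\kappa\ge T(k_0)-A_0\sqrt d$ and $d\ge k_0^2$.* By (4),
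$$T(0)-T(k_0)\le2\sum_i\gamma_i(k_0)\le C\sqrt d.$$
So the first hypothesis of Lemma 2.3 holds with $k=\Delta=0$ and $A=A_0+C$. Take
$$\theta=c\,i^{-\beta_2}e_i,\qquad i=\big\lceil(n/k_0)^{1/(2\beta_2+2p)}\big\rceil.$$
For small $c$, we have $\theta\in S^{\beta_2}$ and $\|\mu\|^2\le c_1k_0\le c_1\sqrt d$. With probability at least $\eta_1$, the rule therefore stops at $k=0$. The error is then $\|\theta\|\asymp n^{-(1-x)\beta_2/(2\beta_2+2p)}$. Since $1-x<(2\beta_2+2p)/q_2$, this exceeds $\epsilon_n(\beta_2,1)$ by a power of $n$.

*Case 3: $n\kappa\ge T(k_0)-A_0\sqrt d$ and $d<k_0^2$.* The set $I=\{k_0^2+1,\dots,2k_0^2\}$ has more than $d$ elements. Hence there is a signal supported on $I$ with
$$P\rho(k_0)\mu=0,\qquad\|\theta\|=(2k_0^2)^{-\beta_1}.$$
It lies in $S^{\beta_1}$. Lemma 2.3 with $k=k_0$ and $\Delta=0$ gives $\mathbb P_\theta(k_{\rm dp}\le k_0)\ge\eta_1$.

The noise term in Lemma 2.1(b) has mean square $\lesssim k_0^{2(2p+1)}/n$. This is $o(\|\theta\|^2)$ because $2xq_1<1$. So the error is $\gtrsim n^{-2x\beta_1}$ with probability at least $\eta_1-o(1)$, and this exceeds $\epsilon_n(\beta_1,1)$ by a power of $n$. ∎

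In Case 3 the signal is chosen after the projection, which is not possible for a random rule. A different obstruction remains. Noise that has already been fitted leaves slack below the threshold, and a signal at a higher frequency can hide in that slack. To prevent this, the weights $w_i$ on each frequency band must be comparable to the total weight on all earlier bands. The rank limits such geometric growth.

**Theorem 2.2 (Random projections of bounded rank).** Let $0<\beta_1<\beta_2$. There are $c,\eta>0$ such that, for all large $n$ and all $2\le r\le n$, every rule of rank at most $r$ satisfies
$$F_n(\log n/\log r,\ c)\ge\eta.$$

*Proof.* Write $\Lambda=\log n/\log r$, so that $1\le\Lambda\le\log_2n$. Fix $1/q_2<x_0<x_1<x_2<1/q_1$, and put
$$k_0=n^{x_0},\qquad\mathcal I=\mathbb N\cap[n^{x_1},n^{x_2}].\tag{6}$$
Let $\mathcal L$ be the event that $n\kappa<T(k_0)-A_0\sqrt d$. It depends only on the rule.

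If $\mathbb P(\mathcal L)\ge1/2$, we argue as in Case 1 above. At $\theta=0$, the error exceeds $\epsilon_n(\beta_2,\Lambda)$ by a power of $n$ with probability at least $3/8-o(1)$.

Suppose now that $\mathbb P(\mathcal L)<1/2$. For $i\in\mathcal I$ let
$$H_i=\sqrt d+\sum_{j\in\mathcal I,\ j\le i}w_j.$$
Since $w_i/H_i\le\log H_i-\log(H_i-w_i)$, telescoping gives
$$\sum_{i\in\mathcal I}\frac{w_i}{H_i}\le\log(1+\sqrt d)\le2\log r.$$
Also $\sum_{i\in\mathcal I}1/i\gtrsim\log n$. Taking expectations, we find a deterministic $i\in\mathcal I$ with $\mathbb E[w_i/H_i]\le C/(i\Lambda)$. By Markov's inequality, with probability at least $1/4$,
$$\mathcal L\text{ fails}\qquad\text{and}\qquad w_i\le\frac{4CH_i}{i\Lambda}.\tag{7}$$

Put $\Delta=T(k_0)-T(i)\in[0,d]$. For $j\in\mathcal I$ with $j\le i$, and for large $n$, (3) gives
$$\rho_j(k_0)^2-\rho_j(i)^2\ge\gamma_j(i)-2\gamma_j(k_0)\gtrsim1.$$
Hence $\sqrt d+\Delta\gtrsim H_i$.

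Define $\beta$ by $i^{q_\beta}=n/\Lambda$. For large $n$ it lies in $[\beta_1,\beta_2]$. Take $\theta=c'i^{-\beta}e_i\in S^\beta$, so that $\mu_i^2\asymp c'^2\Lambda i$. If $c'$ is a small enough constant, then on the event (7)
$$\|P\rho(i)\mu\|^2\le w_i\mu_i^2\le c_1(\sqrt d+\Delta).$$
Lemma 2.3, with $k=i$ and $A=A_0$, yields $\mathbb P_\theta(k_{\rm dp}\le i)\ge\eta_1/4$.

Since $\mu_i^2\to\infty$, the noise term in Lemma 2.1(b) with $I=\{i\}$ is negligible. With probability at least $\eta_1/4-o(1)$, the error is therefore $\gtrsim i^{-\beta}=\epsilon_n(\beta,\Lambda)$. ∎

For rank two this bound is not attained. The projected residual can come close to the origin while a large part of the signal is still unresolved.

**Theorem 2.3 (Rank at most two).** Let $0<\beta_1<\beta_2$. There is $\eta>0$ such that, for every $M$ and all large $n$, every rule of rank at most two satisfies $F_n(\log n,M)\ge\eta$.

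*Proof.* Put $L=\log n$ and $a=\sqrt{c_0}/6$, and take $\mathcal I$ from (6). Let $\ell\ge2$ be a fixed integer, to be chosen in Step 3.

*Step 1: choice of frequencies.* Call $i\in\mathcal I$ good if $iL\,\mathbb Ew_i\le C_1$. Since $\sum_i\mathbb Ew_i\le2$, the sum of $1/i$ over the other indices of $\mathcal I$ is at most $2L/C_1$. For $C_1=8/(x_2-x_1)$, the sum of $1/i$ over the good indices is therefore $\gtrsim L$.

An interval $[y/L^2,y]$ contributes only $O(\log L)$ to this sum. For large $n$ we can thus select good indices $i_1>\dots>i_\ell$ with $i_h\ge L^2i_{h+1}$. Let $g_1,\dots,g_\ell$ be standard normal variables, independent of each other, of the rule and of the noise. Define
$$v_h=\sqrt{Li_h}\,Pe_{i_h},\qquad X_j=\sum_{h\le j}g_hv_h,\qquad X_0=0.$$
Then $\mathbb E\|v_h\|^2\le C_1$.

*Step 2: recurrence.* For $0\le j<\ell$, let $E_j$ be the event that $\|X_h-X_j\|>2a$ for all $j<h\le\ell$. We claim that
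$$\min_j\mathbb P(E_j)\lesssim(\log\ell)^{-1/2}.\tag{8}$$

Condition on $P$, and write $\psi_j=\mathbb P(E_j\mid P)$ and $\Gamma_{lj}=\sum_{l<h\le j}\|v_h\|^2$. The vector $X_j-X_l$ is centred Gaussian in dimension at most two, and its covariance has trace $\Gamma_{lj}$. Hence
$$\mathbb P(\|X_j-X_l\|\le a\mid P)\ge1-e^{-a^2/(2\Gamma_{lj})}\ge(1+2\Gamma_{lj}/a^2)^{-1},$$
where all three terms equal one if $\Gamma_{lj}=0$.

For fixed $l$, the events $\{\|X_j-X_l\|\le a\}\cap E_j$ with $l\le j<\ell$ are disjoint. In each of them the two parts are conditionally independent. Summing first over $j$ and then over $l$ gives
$$\sum_{j<\ell}\psi_jR_j\le\ell,\qquad R_j=\sum_{l=0}^j(1+2\Gamma_{lj}/a^2)^{-1}.$$

Fix $j$ and put $t_l=1/(j-l+1)$ for $0\le l\le j$. The Cauchy–Schwarz inequality gives
$$\Big(\sum_lt_l\Big)^2\le R_j\sum_lt_l^2(1+2\Gamma_{lj}/a^2).$$
Since $\mathbb E(1+2\Gamma_{lj}/a^2)\lesssim1/t_l$, we obtain $\mathbb ER_j^{-1}\lesssim1/\log(j+2)$. A second application of Cauchy–Schwarz gives
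$$\Big(\sum_{j<\ell}\mathbb E\psi_j\Big)^2\le\ell\sum_{j<\ell}\mathbb ER_j^{-1}\lesssim\frac{\ell^2}{\log\ell},$$
which proves (8).

*Step 3: the signal.* Let $A\ge1$. By (8), we can choose $\ell=\ell(A)$ and a deterministic $j$ such that
$$\mathbb P(E_j)\le\tfrac12\,\mathbb P(A\le g_{j+1}\le2A).$$
From now on we condition on $A\le g_{j+1}\le2A$. Then $E_j$ fails with probability at least $1/2$.

Write $i=i_{j+1}$. Define a random signal $\theta$ and a number $\beta$ by
$$\mu=\sum_{h>j}g_h\sqrt{Li_h}\,e_{i_h},\qquad i^{q_\beta}=\frac n{C_2A^2L}.$$
For large $n$ we have $\beta\in[\beta_1,\beta_2]$. Since $i_h/i\le L^{-2}$ for $h>j+1$,
$$\sum_{h>j}i_h^{2\beta}\theta_{i_h}^2\lesssim\frac1{C_2A^2}\sum_{h>j}g_h^2(i_h/i)^{q_\beta}\le\frac4{C_2}+o_{\mathbb P}(1).$$
Fix $C_2\ge1$ large, independently of $A$. Then $\theta\in S^\beta$ with probability tending to one.

*Step 4: the premature stop.* When $E_j$ fails, let $h>j$ be the first index with $\|X_h-X_j\|\le2a$, and put $k=i_h/L$. By (3) and the separation of the frequencies,
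$$\|P\rho(k)\mu-(X_h-X_j)\|\lesssim L^{-m}\sum_{l\le\ell}|g_l|\,\|v_l\|=o_{\mathbb P}(1).$$
So $\|P\rho(k)\mu\|\le3a$ with probability at least $1/2-o(1)$.

The time $k$ depends only on $P$ and $g$. Given the rule and $g$, we therefore have $\|P\rho(k)\xi\|\le3a$ with probability at least $\mathbb P(\chi_2^2\le9a^2)=:4\eta$. When both bounds hold, the squared residual is at most $36a^2=c_0\le n\kappa$, and so $k_{\rm dp}\le k\le i$.

Since $\mu_i^2\ge Li\to\infty$, Lemma 2.1(b) with $I=\{i\}$ shows that, with probability at least $2\eta-o(1)$, both $\theta\in S^\beta$ and
$$\|\widehat\theta_{\rm dp}-\theta\|\gtrsim|\theta_i|\gtrsim i^{-\beta}\ge A^{2\beta_1/q_1}\epsilon_n(\beta,L).$$
The implied constants do not depend on $A$. Choose $A$ so large that this lower bound exceeds $M\epsilon_n(\beta,L)$. The signal is independent of the rule and the noise, so Fubini's theorem gives a fixed $\theta\in S^\beta$ with failure probability at least $\eta$. ∎

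### 2.3 Upper bounds

Let $\pi$ be a probability vector with positive entries on $\{1,\dots,D\}$. Define
$$V(k)=\sum_{i\le D}\pi_i\rho_i(k)^2Z_i^2,\qquad W(k)=\sum_{i\le D}\pi_i\rho_i(k)^2\mu_i^2,\qquad N(k)=\sum_{i\le D}\pi_i\big(1-\rho_i(k)^2\big).$$
These are a weighted residual, its signal part, and the weight of the fitted noise. They are continuous in $k$. The first two are nonincreasing and the third is increasing. By (3),
$$N(k)\asymp\sum_{i\le D}\pi_i\big(1\wedge(k/i)^m\big).\tag{9}$$
We first show that it suffices to stop when $V$ is close to one. We then construct projections that do so.

**Assumption 2.1.** The quantities $D$, $\pi$, $u\in(0,1]$ and $\Lambda\ge1$ may depend on $n$, and $\|\pi\|_\infty=o(u^2)$. Put $k_\beta=(n/\Lambda)^{1/q_\beta}$. For large $n$, uniformly over $\beta\in[\beta_1,\beta_2]$ and integers $k\in[k_\beta,k_\beta\log n]$, we have $1\le k_\beta\le D/\log n$ and:

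- **(W1)** $\pi_ii^{-2p}\gtrsim\pi_kk^{-2p}$ for $i\le k$;
- **(W2)** $\pi_ii^{-2p-2\beta}\big(1\wedge(i/k)\big)^{2m}\lesssim\pi_kk^{-2p-2\beta}$ for $i\le D$;
- **(W3)** $N(k)+u\asymp\Lambda k\pi_k$.

**Definition 2.1.** A sequence of rules *tracks $(\pi,u)$ at level $\eta$* if there is $K\ge1$ with the following property. For all large $n$, every $\theta$ and every deterministic $k$, with probability at least $1-\eta$ both of the following hold:
$$V(k)\le1+u/2\ \Longrightarrow\ k_{\rm dp}\le k,\qquad\qquad V(k_{\rm dp})\le1+Ku.\tag{10}$$

**Proposition 2.1.** Suppose that Assumption 2.1 holds and that the rules track $(\pi,u)$ at level $\eta$. Then there is $M$ such that, for all large $n$,
$$\sup_{\beta\in[\beta_1,\beta_2]}\ \sup_{\theta\in S^\beta}\mathbb P_\theta\Big(\|\widehat\theta_{\rm dp}-\theta\|^2+\operatorname{tr}C_{\rm dp}>M^2\epsilon_n(\beta,\Lambda)^2\Big)\le3\eta.\tag{11}$$

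*Proof.* For deterministic $k$, we have $\mathbb EV(k)=1-N(k)+W(k)$ and
$$\operatorname{Var}V(k)\le\|\pi\|_\infty\big(2+4W(k)\big)=o\big((u+W(k))^2\big).$$
Thus, with probability $1-o(1)$ uniformly in $k$ and $\theta$,
$$|V(k)-1+N(k)-W(k)|\le\big(u+W(k)\big)/8.\tag{12}$$

Let $\theta\in S^\beta$. For $k$ as in Assumption 2.1, conditions (W2) and (W3) give
$$W(k)\lesssim n\pi_kk^{-2p-2\beta}=\Lambda k\pi_k(k_\beta/k)^{q_\beta}\lesssim\big(N(k)+u\big)\,k_\beta/k.$$
Fix $k=\lceil Ck_\beta\rceil$, with the constant $C$ so large that $W(k)\le(N(k)+u)/4$. Then (12) gives $V(k)\le1+u/2$, and (10) gives $k_{\rm dp}\le k$.

Put $h=(2K+2)(N(k)+u)$. We claim that $W(k_{\rm dp})\le h$. This is clear if $W(0)\le h$. Otherwise there is a deterministic $k^-<k$ with $W(k^-)=h$. Applying (12) at $k^-$ gives
$$V(k^-)\ge1-N(k)+\tfrac78h-\tfrac18u>1+Ku.$$
By (10) and monotonicity, $k_{\rm dp}>k^-$. This proves the claim.

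By (W1) and (W3), the squared bias satisfies
$$\sum_i\rho_i(k_{\rm dp})^2\theta_i^2\le\frac h{n\min_{i\le k}\pi_i\sigma_i^2}+k^{-2\beta}\lesssim K\,\frac{\Lambda k^{2p+1}}n+k^{-2\beta}.$$
The squared norm of the noise term in (5) and the trace of the covariance both increase with the stopping time. Since $k_{\rm dp}\le k$, (4) and Markov's inequality bound their sum by $C\eta^{-1}k^{2p+1}/n$, outside an event of probability $\eta$.

Finally, $\Lambda k^{2p+1}/n\asymp k^{-2\beta}\asymp\epsilon_n(\beta,\Lambda)^2$. The excluded events have total probability at most $2\eta+o(1)$. ∎

As a first application, the boundary in Theorem 2.1 is sharp. The statement is essentially that of [2], here for the original parameter $\theta$.

**Corollary 2.1.** If $\beta_2<2\beta_1+p+1/2$ and $\beta_2\le m-p$, then deterministic rules adapt on $[\beta_1,\beta_2]$ at price one.

*Proof.* Let $P$ project onto the first $D=\lceil n^{1/q_1}\log n\rceil$ coordinates. Take $\pi_i=1/D$, $u=D^{-1/2}\log n$ and $\kappa=D(1+u)/n$. Then $\|P\rho(k)Z\|^2=DV(k)$, so (10) always holds with $K=1$.

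Condition (W1) is immediate, and (W2) follows from $\beta+p\le m$. By (9), $N(k)\asymp k/D$. Since $q_2<2q_1$, we have $uD\le n^{1/q_2}\le k$ for large $n$. This gives (W3) with $\Lambda=1$. ∎

We now turn to random projections. Let $g_{li}$ be independent standard normal variables, and put
$$\phi_l=\sum_{i\le D}\sqrt{\pi_i}\,g_{li}\,e_i,\qquad l=1,\dots,r.$$
For $b\ge1$, the *sketched rule* is
$$P=\text{the orthogonal projection onto }\operatorname{span}(\phi_1,\dots,\phi_r),\qquad\kappa=\frac{r(1+bu)}n.\tag{13}$$
The following transience estimate excludes the behaviour used in Theorem 2.3. Its constant depends neither on $r\ge3$ nor on the length of the time interval.

**Lemma 2.4.** Let $r\ge3$, and let $X_1,\dots,X_r$ be independent copies of a continuous centred Gaussian process $X$ on $(0,v_0]$ with
$$\mathbb EX(v)^2=v,\qquad\mathbb E\big(X(v)-X(v')\big)^2\le|v-v'|.$$
Put $U(v)=r^{-1}\sum_lX_l(v)^2$. For each $\eta>0$ there is $K'$, depending only on $\eta$, such that for every $x>0$
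$$\mathbb P\Big(U(v)\le x\text{ for some }v\ge x(1+K'/\sqrt r)\Big)\le\eta.$$

*Proof.* By scaling we may take $x=1$. All intervals below are intersected with $(0,v_0]$, and all constants $C$ are absolute.

For an integer $1\le j\le v_0$, let
$$O_j^2=\sup_{v\in[j,j+1]}\frac1r\sum_l\big(X_l(v)-X_l(j)\big)^2.$$
Jensen's inequality and (A1) give $\mathbb EO_j^{16}\le C$. If $U(v)\le1$ somewhere in $[j,j+1]$, then $O_j>j^{1/12}$ or $U(j)\le4j^{1/6}$.

The first event has probability at most $Cj^{-4/3}$. For the second, $U(j)$ has the law of $j\chi_r^2/r$. By (A3) and $r\ge3$, we have $\mathbb P(\chi_r^2\le ry)\le(ey)^{3/2}$ for all $y>0$. So the second event has probability at most $Cj^{-5/4}$. These bounds are summable. Hence there is an integer $j_0=j_0(\eta)$ such that $U>1$ on $[j_0,\infty)$ with probability at least $1-\eta/2$.

For $v,v'\le j_0$, the Cauchy–Schwarz inequality gives
$$\|X(v)^2-X(v')^2\|_{L^4}\le\|X(v)-X(v')\|_{L^8}\,\|X(v)+X(v')\|_{L^8}\le C\sqrt{j_0|v-v'|}.$$
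For independent, identically distributed centred variables $\zeta_l$, we have $\mathbb E(r^{-1/2}\sum_l\zeta_l)^4\le3\mathbb E\zeta_1^4$. The increments of $\sqrt r\,(U(v)-v)$ therefore obey the same $L^4$ bound, with a larger $C$. By (A1) and $\operatorname{Var}U(v)=2v^2/r$,
$$\mathbb E\sup_{v\le j_0}|U(v)-v|\le Cj_0/\sqrt r.$$
Markov's inequality completes the proof, with $K'=2Cj_0/\eta$. ∎

**Lemma 2.5.** Suppose that $r\ge3$, $r^{-1/2}\le u\le1$ and $r\|\pi\|_\infty=o(u^2)$. Let $b\ge1$ be fixed, with $b^2u^2r\ge216/\eta$ for large $n$. Then the sketched rule tracks $(\pi,u)$ at level $\eta$.

*Proof.* Let $\Phi$ be the matrix with rows $\phi_l$. For a unit vector $x\in\mathbb R^r$, the variable $\|\Phi^Tx\|^2$ has the law of $\sum_i\pi_i\zeta_i^2$ with independent standard normal $\zeta_i$. Apply (A3) with $y=u^2/(4096\|\pi\|_\infty)$, and use $\|\pi\|_2^2\le\|\pi\|_\infty$. This gives
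$$\mathbb P\big(\big|\|\Phi^Tx\|^2-1\big|>u/16\big)\le2e^{-y}.$$
By (A5), $\|\Phi\Phi^T-I_r\|\le u/8$ outside an event of probability $2\cdot9^re^{-y}$. This probability tends to zero because $y/r\to\infty$. Outside that event, for all $z$,
$$(1-u/8)\|Pz\|^2\le\|\Phi z\|^2\le(1+u/8)\|Pz\|^2.\tag{14}$$

Now condition on $Z$. Almost surely, $V$ decreases strictly to zero. The processes $k\mapsto\langle\phi_l,\rho(k)Z\rangle$ are independent and centred Gaussian with variance $V(k)$. Their increments have variance
$$\sum_i\pi_i\big(\rho_i(k)-\rho_i(k')\big)^2Z_i^2\le|V(k)-V(k')|.$$
As functions of $v=V(k)$, they satisfy the hypotheses of Lemma 2.4, with $rU=\|\Phi\rho(k)Z\|^2$.

At $k_{\rm dp}$, (14) gives $U\le(1+u/8)(1+bu)$. Lemma 2.4 at level $\eta/3$, together with $r^{-1/2}\le u\le1$, yields
$$V(k_{\rm dp})\le(1+u/8)(1+bu)(1+K'u)\le1+Ku,$$
where $K$ depends only on $b$ and $\eta$.

At a deterministic $k$, the ratio $U/V(k)$ has the law of $\chi_r^2/r$. By Chebyshev's inequality, it is at most $1+bu/6$ outside an event of probability $72/(b^2u^2r)\le\eta/3$. If also $V(k)\le1+u/2$, then
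$$U\le(1+u/2)(1+bu/6)\le1+\tfrac34bu\le(1-u/8)(1+bu).$$
By (14), $\|P\rho(k)Z\|^2\le r(1+bu)$, and so $k_{\rm dp}\le k$. A union bound over the three exceptional events finishes the proof. ∎

It remains to choose the weights. From now on $D=\lceil n^{1/(2p+1)}\rceil$, the truncation dimension of [16].

**Theorem 2.4 (A rule that attains the lower bound).** Let $3\le r=r_n\le n^{1/(9m)}$, and use the sketched rule (13) with
$$s=\frac{\log r}{4\log D},\qquad\pi_i\propto(i\vee r^2)^{s-1},\qquad u=r^{-1/4}.\tag{15}$$
Let $0<\beta_1<\beta_2\le2\alpha+p+1/2$ and $\eta\in(0,1)$. If $b$ is fixed with $b^2\ge216/\eta$, then (11) holds with $\Lambda=\log n/\log r$. If $r_n\to\infty$, the same is true for $b=1$ and every $\eta$.

*Proof.* We have $s\le1/36$, $\Lambda\asymp1/s$ and $u=D^{-s}$. For integers $r^4\le k\le D$, comparison with integrals gives
$$\frac{k^s-k^{s/2}}s\le\sum_{i\le k}(i\vee r^2)^{s-1}\le\frac{k^s}s.\tag{16}$$
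At $k=D$ both sides are of order $D^s/s$, because $D^{-s/2}=r^{-1/8}\le3^{-1/8}$. Hence, uniformly in $r$,
$$\pi_i\asymp su\,(i\vee r^2)^{s-1},\qquad\frac{r\|\pi\|_\infty}{u^2}\asymp s\,r^{2s-3/4}\le s\,r^{-1/2}\lesssim\frac1{\log n}.$$
Since $u^2r=\sqrt r$, Lemma 2.5 applies for both choices of $b$.

We check Assumption 2.1. The bound on $\beta_2$ says that $q_\beta\le2m$. So $k_\beta\ge(n/\Lambda)^{1/(2m)}\ge r^4$ for large $n$. Also $k_\beta\log n\le D$, because $\beta_1>0$.

Condition (W1), and (W2) for $i\ge k$, hold because $\pi$ is nonincreasing. For $i\le k$ we have $\pi_i\le\pi_k(i/k)^{s-1}$. The ratio of the two sides of (W2) is then at most $(i/k)^{2m-q_\beta+s}\le1$.

For (W3), (9) and the upper bound in (16) give $N(k)+u\lesssim uk^s$; the terms with $i>k$ contribute only $O(suk^s)$. The lower bound in (16) gives
$$N(k)+u\gtrsim u\,(1+k^s-k^{s/2})\ge uk^s/2.$$
Since $\Lambda k\pi_k\asymp uk^s$, (W3) holds. Proposition 2.1 now applies. ∎

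**Corollary 2.2 (The price of adaptation).** Let $0<\beta_1<\beta_2\le2\alpha+p+1/2$ and $3\le r_n\le n$. Rules of rank at most $r_n$ adapt on $[\beta_1,\beta_2]$ at price $\Lambda_n\ge1$ if and only if
$$\Lambda_n\gtrsim\frac{\log n}{\log r_n}.$$

*Proof.* For sufficiency, apply Theorem 2.4 with rank $r_n\wedge\lfloor n^{1/(9m)}\rfloor$, whose logarithm is of order $\log r_n$.

For necessity, suppose that $\Lambda_n\log r_n/\log n\to0$ along a subsequence. Along it, $\epsilon_n(\beta,\Lambda_n)/\epsilon_n(\beta,\log n/\log r_n)\to0$ uniformly in $\beta\in[\beta_1,\beta_2]$. Theorem 2.2 then gives $\limsup_nF_n(\Lambda_n,M)\ge\eta$ for every $M$ and every sequence of rules. ∎

Weights that increase at low frequencies extend the range up to $\beta=m$.

**Theorem 2.5 (The full range).** Suppose that $\alpha\ge(2p+1)^2$. There is a sequence of sketched rules with $b=1$, depending only on $n$, $p$ and $\alpha$, for which (11) holds with $\Lambda=1$ for all $0<\beta_1<\beta_2\le1+2\alpha+2p$ and all $\eta>0$.

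*Proof.* Put
$$a=2p+1,\qquad k_*=n^{1/(2m)},\qquad\omega=\frac{a^2}{2m(2m+a)}.$$
Since $2m+a=4\alpha+3a>4a^2$, we have $4\omega<1/(2m)$. Fix $s\in(0,1)$ with $4\omega+5s<1/(2m)$. Let $f(x)=x^{2p}\wedge x^{s-1}$, and take
$$\pi_i=f(i/k_*)/\mathcal Z,\qquad u=n^{-\omega-s},\qquad r=\lceil n^{2\omega+3s}\rceil.$$
The normalising constant satisfies $k_*\lesssim\mathcal Z\lesssim k_*n^s$. Thus $u^2r\to\infty$ and
$$r\|\pi\|_\infty/u^2\lesssim n^{4\omega+5s-1/(2m)}\to0.$$
Lemma 2.5 applies with $b=1$ at every level $\eta$.

We check Assumption 2.1. As before, $1\le k_\beta\le D/\log n$. The sequence $\pi_ii^{-2p}$ is nonincreasing, and $\pi_ii^{1-s}$ is nondecreasing. The first fact gives (W1), and (W2) for $i\ge k$. For (W2) with $i\le k$ there are two cases.

- If $q_\beta\le2m+s$, the second fact bounds the ratio of the two sides by $(i/k)^{2m-q_\beta+s}\le1$.
- If $q_\beta>2m+s$, then $k\le n^{1/(2m+s)}\log n\le k_*$ for large $n$. So $\pi_ii^{-2p}$ is constant on $i\le k$, and the ratio is $(i/k)^{2m-2\beta}\le1$.

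The two monotonicity facts also give
$$\pi_k(i/k)^{2p}\le\pi_i\le\pi_k(i/k)^{s-1}\quad(i\le k),\qquad\pi_i\le\pi_k(i/k)^{2p}\quad(i\ge k).$$
With (9) and $m>2p+1$, this yields $N(k)\asymp k\pi_k$. Finally, $xf(x)$ is increasing and $k\ge n^{1/(2m+a)}$, so
$$k\pi_k\gtrsim n^{-s}\big(n^{1/(2m+a)}/k_*\big)^a=n^{-s-\omega}=u.$$
This proves (W3) with $\Lambda=1$, and Proposition 2.1 applies. ∎

**Remark 2.1.** No data-dependent scale is minimax for any $\beta>m$. Take $\theta=e_1$, which lies in every $S^\beta$, and $k=n^{1/(2m+2p+1)}$. For all $k'\le k$, the first coordinate in (5) gives an error of at least $ck^{-m}-O_{\mathbb P}(n^{-1/2})$. For all $k'\ge k$, Lemma 2.1(a) gives a squared error $\gtrsim k^{2p+1}/n=k^{-2m}$. With probability tending to one, the error is therefore $\gtrsim\epsilon_n(m,1)$ at all scales simultaneously.

We now pass from the posterior mean to the posterior.

**Corollary 2.3 (Posterior contraction).** Consider the rule of Theorem 2.4 with $r_n\to\infty$ and $b=1$, or the rule of Theorem 2.5. Let $\beta$ and $\Lambda$ be as in the respective theorem. Then for every $M_n\to\infty$,
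$$\sup_{\theta\in S^\beta}\mathbb E_\theta\,\Pi_{\rm dp}\big(\vartheta:\|\vartheta-\theta\|>M_n\epsilon_n(\beta,\Lambda)\big)\to0.$$
Conversely, Theorems 2.1–2.3 remain true, with $\eta/2$ in place of $\eta$, if each probability $\mathbb P_\theta(\|\widehat\theta_{\rm dp}-\theta\|>x)$ is replaced by $\mathbb E_\theta\Pi_{\rm dp}(\|\vartheta-\theta\|>x)$.

*Proof.* The posterior second moment about $\theta$ is $\|\widehat\theta_{\rm dp}-\theta\|^2+\operatorname{tr}C_{\rm dp}$. By (11) and Markov's inequality, the displayed expectation is eventually at most $3\eta+M^2/M_n^2$, and $\eta$ is arbitrary.

For the converse, a ball that does not contain the posterior mean is disjoint from its reflection through that mean. It therefore has posterior mass at most $1/2$. ∎

## 3 Ensemble Kalman–Bucy inversion

The rules of Theorems 2.4 and 2.5 can be run with the finite ensemble of [16]. Take $J=D+1$ members whose initial empirical mean is zero and whose initial empirical covariance, normalised by $1/J$, is $\operatorname{diag}(\lambda_1,\dots,\lambda_D,0,\dots)$. Let them evolve by
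$$\frac{{\rm d}\Theta_t^{(j)}}{{\rm d}t}=\Sigma_tG^*\Big\{Y-\frac12G\big(\Theta_t^{(j)}+\bar\theta_t\big)\Big\},\tag{17}$$
where $\bar\theta_t$ and $\Sigma_t$ are the empirical mean and covariance. Stop at the first time $t_{\rm dp}$ with $\|P(Y-G\bar\theta_t)\|^2\le\kappa$, and return
$$\vartheta^{(j)}=\bar\theta_{t_{\rm dp}}+\sqrt{t_{\rm dp}/n}\,\big(\Theta^{(j)}_{t_{\rm dp}}-\bar\theta_{t_{\rm dp}}\big),\qquad j=1,\dots,J.\tag{18}$$

**Corollary 3.1.** Theorems 2.4 and 2.5 remain true when $\|\widehat\theta_{\rm dp}-\theta\|^2+\operatorname{tr}C_{\rm dp}$ in (11) is replaced by $J^{-1}\sum_j\|\vartheta^{(j)}-\theta\|^2$.

*Proof.* Equation (17) implies
$$\dot\Sigma_t=-\Sigma_tG^*G\Sigma_t,\qquad\dot{\bar\theta}_t=\Sigma_tG^*(Y-G\bar\theta_t).$$
Put $t=k^m$. On the first $D$ coordinates, the solution is $\Sigma_t=\operatorname{diag}(\lambda_i\rho_i(k))$ and $\bar\theta_{t,i}=\widehat\theta_{k,i}$. On the remaining coordinates both vanish.

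The projection involves only the first $D$ coordinates, so $t_{\rm dp}=k_{\rm dp}^m$. Also $t\lambda_i\rho_i(k)/n=\gamma_i(k)/(n\sigma_i^2)$. Hence
$$\frac1J\sum_j\|\vartheta^{(j)}-\theta\|^2\le\|\widehat\theta_{\rm dp}-\theta\|^2+D^{-2\beta}+\operatorname{tr}C_{\rm dp}.$$
The claim follows because $D^{-2\beta}\le\epsilon_n(\beta,1)^2$. ∎

## 4 Algorithmic details

The procedure of Theorem 2.4 takes a rank $3\le r\le n^{1/(9m)}$ and a constant $b\ge1$. It does not use $\beta_1$ or $\beta_2$.

**Algorithm 1 (EnKBF with a sketched discrepancy principle).**

1. Set $D=\lceil n^{1/(2p+1)}\rceil$ and compute the weights (15).
2. Draw $\phi_1,\dots,\phi_r$ and orthonormalise them to obtain $\varphi_1,\dots,\varphi_r$.
3. Store the numbers $\langle\varphi_l,Y\rangle$ and the vectors $G^*\varphi_l$.
4. Integrate (17) until
$$\sum_{l=1}^r\big(\langle\varphi_l,Y\rangle-\langle G^*\varphi_l,\bar\theta_t\rangle\big)^2\le\frac{r+br^{3/4}}n.$$
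5. Return the ensemble (18).

The vectors in step 2 are drawn once and then kept fixed. Drawing them uses the singular basis of $G$, as does the initial ensemble. Each evaluation of the criterion needs $r$ inner products. Our results concern the exact flow (17), and we do not analyse its time discretisation.

## 5 Conclusion

In the polynomial model (2), and for thresholds $\kappa\ge c_0\operatorname{rank}(P)/n$, no deterministic projection extends the adaptation interval of the discrepancy principle beyond $[\beta_1,2\beta_1+p+1/2]$. Random projections do extend it. For smoothness up to $2\alpha+p+1/2$ and rank $3\le r\le n$, the optimal price is of order $\log n/\log r$, and this formula fails at rank two. When $\alpha\ge(2p+1)^2$, the stopped filter attains the minimax rate on every Sobolev ball on which any rescaling of the prior can attain it.

The upper bounds hold in probability, for a signal that is fixed before the projection is drawn. Theorem 2.1 shows that this order of choices is necessary on long intervals. We have not treated thresholds of smaller order than $\operatorname{rank}(P)/n$, the exact price for ranks one and two, or the coverage of credible sets.

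## A Appendix

We state the standard results used above. Here $\zeta=(\zeta_i)$ has independent standard normal entries.

**(A1) Kolmogorov's criterion** [13, Theorem I.2.1, after rescaling]. Let $\nu>2$, and let $X$ be a continuous real process on an interval of length $\ell$. If $\|X(v)-X(v')\|_{L^\nu}\le K|v-v'|^{1/2}$ for all $v,v'$, then
$$\Big\|\sup_{v,v'}|X(v)-X(v')|\Big\|_{L^\nu}\le C_\nu K\sqrt\ell.$$

**(A2) Gaussian quadratic forms.** For a symmetric operator $B$ of finite rank,
$$\mathbb E\big(\langle\zeta,B\zeta\rangle-\operatorname{tr}B\big)^4=48\operatorname{tr}B^4+12(\operatorname{tr}B^2)^2\le60\|B\|_{\rm HS}^4.$$

**(A3) Chi-square tails.** For $0<y\le1$, the Chernoff bound gives $\mathbb P(\chi_r^2\le ry)\le(ye^{1-y})^{r/2}$. For a finite vector $\pi$ with nonnegative entries and $y>0$, [11, Lemma 1] gives
$$\mathbb P\Big(\Big|\sum_i\pi_i(\zeta_i^2-1)\Big|>2\|\pi\|_2\sqrt y+2\|\pi\|_\infty y\Big)\le2e^{-y}.$$

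**(A4) Data processing.** For probability measures $Q'$ and $Q$ and an event $E$,
$$Q'(E)\log\frac1{Q(E)}\le{\rm KL}(Q'\,\|\,Q)+\log2.$$

**(A5) Nets** [17, Sections 4.2 and 4.4]. The unit sphere of $\mathbb R^r$ contains a set $\mathcal M$ of at most $9^r$ points such that $\|B\|\le2\max_{x\in\mathcal M}|x^TBx|$ for every symmetric $r\times r$ matrix $B$.
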